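# Nonlinear Granger Causality in Weakly Coupled Chaotic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causality is widely considered unsuitable for deterministic dynamics, because the past of a driven series can encode its driver. This work shows that, under weak coupling, a little measurement noise reverses that conclusion. A smooth deterministic network with coupling strength $\varepsilon$ is observed through one possibly scalar sensor per node, with Gaussian noise of size $\sigma$. The entropy of the network is assumed stable as $\varepsilon\to0$, as it is for uniformly hyperbolic nodes, and unstable perturbations are assumed visible to the sensors. If $\varepsilon\to0$ and $\sigma/\varepsilon\to0$, conditional Granger causality from a chaotic node has a positive limit exactly on its direct edges. The causality from a node with an outgoing edge to all other nodes tends to that node's Kolmogorov–Sinai entropy, and it vanishes if instead $\varepsilon/\sigma\to0$. Under a joint visibility condition, and away from critical noise levels, a group contributes the entropies of the members whose graph distance $d$ to the rest satisfies $\varepsilon^d\gg\sigma$. For fully observed coupled maps, the permuted variance criterion of Gade and Rodu recovers the same edges with any lag length that tends to infinity. All results concern population quantities.

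## 1 Introduction

A series $x_t$ is Granger causal for a response $y_t$ when its past improves the forecast made from the past of $y_t$ and of additional variables $z_t$ (Granger, 1969). With optimal probabilistic forecasts, the improvement is the conditional transfer entropy (Schreiber, 2000; Barnett et al., 2009).

**Definition 1.** For stationary series, the Granger causality from $x_t$ to $y_t$ given $z_t$ is the conditional mutual information $I(y_0;\,x_{<0}\mid y_{<0},z_{<0})$.

Users of nonlinear Granger methods want this number to reveal which variables act directly on which others. This work proves that it does so for a class of deterministic chaotic networks. The coupling must be weak, the noise must be weaker still, and the entropy and visibility conditions of Section 3 must hold. The graph may contain cycles and common drivers.

### 1.1 Granger Causality

The usual route from prediction to direct influence assumes independent random innovations at each node and exact observation of the states (Sun et al., 2015; Peters et al., 2017). Deterministic systems have no innovations. Moreover, delays of one series can reconstruct everything upstream of it (Takens, 1981). A driven series then predicts itself perfectly, and Definition 1 returns zero on a true edge. Sugihara et al. (2012) raised this objection and proposed cross mapping instead. State space reconstruction, however, does not in general separate direct from indirect influence (Cummins et al., 2015).

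Measurement noise prevents perfect prediction, but it also creates Granger causality where no edge exists (Smirnov, 2013). The results below identify a range of noise levels in which both failures are avoided asymptotically.

### 1.2 Nonlinear Adaptations

Neural network methods are nevertheless benchmarked on deterministic chaos, with the governing equations treated as ground truth (Tank et al., 2022; Gade and Rodu, 2023). Sun and Bollt (2014) show numerically that conditioning removes indirect links among coupled chaotic maps. Baptista et al. (2012) relate mutual information rates to Lyapunov exponents. Surasinghe and Bollt (2020) find that one-lag transfer entropy with exactly known inputs tends to zero or infinity as output noise vanishes. None of these works proves that Definition 1 recovers the graph of a deterministic network.

The proofs here borrow an established idea, the linearization of a filter at small noise. Paulin et al. (2019) justify it on a fixed time window. Bocquet et al. (2017) describe the linear filter of an unstable system, and Barnett and Seth (2015) compute Granger causality from linear filters. Lemma 1 is a random-matrix form of an identity familiar in feedback communication (Elia, 2004). The contribution of this work is the network limit, in which each node is resolved at its own scale and the stationary law changes with $\varepsilon$.

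Gade and Rodu (2023) compare prediction variances before and after permuting the covariate rows, and they leave the choice of lag open. A permuted row of a long ergodic record behaves as an independent draw, which gives the following population form of their criterion.

**Definition 2.** Let $\vartheta$ be the minimal mean squared error for predicting $y_0$ from $\gamma$ lags of $(x,y,z)$. Let $\tilde\vartheta$ be the same error with the lags of $x$ replaced by an independent copy. Then $x_t$ is Granger causal in the permuted sense if $\tilde\vartheta/\vartheta>1$.

## 2 Methodology

### 2.1 Structure

Fix a directed graph on the nodes $1,\dots,p$. Let $d(k,i)$ be the length of the shortest path from $k$ to $i$, with $d(i,i)=0$ and $d(k,i)=\infty$ if there is no path. Put $d(k,S)=\min_{i\in S}d(k,i)$ and $\varepsilon^\infty=0$.

The state $u^i$ of node $i$ lies in a compact subset $M_i$ of a connected open set $U_i\subset\mathbb R^{D_i}$. The network evolves by $u_{t+1}=f_\varepsilon(u_t)$, where
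$$
\frac{\partial f^i_\varepsilon}{\partial u^k}(u)=\varepsilon^{d(k,i)}B^{ik}_\varepsilon(u), \tag{1}
$$
and $f$ and the $B^{ik}$ are $C^\infty$ in $(\varepsilon,u)\in(-1,1)\times\prod_iU_i$. In particular the nodes decouple at $\varepsilon=0$, where $f_0^i(u)=F_i(u^i)$. Equation 1 covers two standard models.

- **Coupled maps:** $f^i_\varepsilon(u)=F_i(u^i)+\varepsilon g_i(u,\varepsilon)$, where $g_i$ involves only node $i$ and its parents.
- **Sampled flows:** $f_\varepsilon$ is the map over one fixed sampling interval of a differential equation with right side of that form. Iterating the variational equation gives Equation 1.

A node on a compact manifold is included by embedding the manifold and composing with the nearest-point projection.

Let $\mu_\varepsilon$ be an invariant probability measure on $\prod_iM_i$, and let $(u_t)_{t\in\mathbb Z}$ be the associated stationary orbit. The data are
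$$
y^i_t=\phi_i(u^i_t)+\sigma e^i_t .
$$
Each sensor $\phi_i$ is smooth and may be scalar. The $e^i_t$ are independent standard Gaussian vectors, independent of the orbit. All limits are taken along sequences of positive $(\varepsilon,\sigma)\to(0,0)$.

### 2.2 Measuring Granger Causal Influence

For disjoint nonempty sets of nodes $X$ and $Y$, all remaining nodes serve as the additional variables:
$$
G_{X\to Y}=I\big(y^Y_0;\,y^X_{<0}\mid y^{X^c}_{<0}\big).
$$

The limits are described by linear systems. A *tangent system* is a bounded stationary sequence of random matrices $(A_t,C_t)$. A *history* is a sequence $(\delta_t)_{t\le0}$ with
$$
\delta_{t+1}=A_t\delta_t,\qquad \sum_{t\le 0}|\delta_t|^2<\infty .
$$
Histories represent unstable perturbations. They form a vector space $V$ whose dimension is at most that of $\delta_0$, because evaluation at a sufficiently early time is injective on any finite-dimensional subspace.

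The system is *observable* if, almost surely, $\|\delta\|^2=\sum_{t<0}|C_t\delta_t|^2$ is positive for every nonzero history. In that case define the symmetric matrices $P$ and $\Sigma$ by
$$
b'Pb=\sup\{(b'\delta_0)^2:\delta\in V,\ \|\delta\|\le1\},\qquad \Sigma=I+C_0PC_0'. \tag{2}
$$
Write $\Lambda$ for the expected sum of the positive Lyapunov exponents of $(A_t)$.

Three tangent systems are used, all evaluated along a stationary orbit of the uncoupled network with law $\mu_0$.

1. The *node system* of $i$ is $(DF_i,D\phi_i)$. Its matrix $\Sigma$ is denoted $\Sigma_i$, and its value of $\Lambda$ is denoted $h_i$. The node is *chaotic* if $h_i>0$.
2. The *edge system* of $j\to i$ is $\delta^j_{t+1}=DF_j\delta^j_t$, $\ \delta^i_{t+1}=DF_i\delta^i_t+B_0^{ij}\delta^j_t$. Its only output is $D\phi_i\delta^i_t$.
3. The *geodesic system* of a set $S$ lives on the nodes with $d(i,S)<\infty$. Its outputs are $D\phi_i\delta_t^i$ for $i\in S$, and it retains only the couplings along shortest paths to $S$:
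$$
\delta^i_{t+1}=DF_i\,\delta^i_t+\sum_{k\ne i:\ d(k,S)=d(k,i)+d(i,S)}B_0^{ik}\,\delta^k_t . \tag{3}
$$

## 3 Theory

The first condition takes the place of independent innovations. The other two are faithfulness requirements.

**Condition 1.** As $\varepsilon\to0$, $\mu_\varepsilon\to\mu_0$ weakly, and the Kolmogorov–Sinai entropies satisfy $\liminf h_{\rm KS}(\mu_\varepsilon)\ge\sum_ih_i$.

**Condition 2.** Every node system and every edge system is observable.

**Condition 3 (for a set $S$).** The geodesic system of $S$ is observable.

Under Condition 1, $h_i$ equals the Kolmogorov–Sinai entropy of the uncoupled node (Lemma 3).

Condition 2 implies Condition 3 whenever $S$ omits at most one node $j$. Indeed, suppose a history has zero output. If $j$ has a child, that edge system forces $\delta^j=0$, and the node systems then force the other components to vanish. If $j$ has no child, only node systems are present.

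**Proposition 1.**

(a) Suppose the uncoupled nodes are all expanding maps of closed connected manifolds, or all topologically mixing hyperbolic attractors. Then the Sinai–Ruelle–Bowen (SRB) measures satisfy Condition 1. For sampled flows whose nodes are hyperbolic attractors, Condition 1 holds along every weakly convergent sequence of Gibbs $u$-states.

(b) For coupled maps, suppose each node marginal of $\mu_0$ gives zero mass to periodic points. Add a polynomial to each $\phi_i$. Add to each $g_i$ a vector polynomial in the parent states, multiplied by a fixed smooth nowhere-zero matrix function of $u^i$, such as the tangent projection. For almost every choice of polynomials of degree at most $2\sum_iD_i$, Condition 2 holds and Condition 3 holds for every nonempty $S$.

### 3.1 Asymptotic Properties

An observer of the nodes in $S$ sees node $k$ at magnification
$$
s_k=\varepsilon^{d(k,S)}/\sigma .
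$$
A sequence $(\varepsilon,\sigma)$ is *separated for $S$* if every $s_k$ tends to $\infty$ or to $0$. Let $R=\{k:s_k\to\infty\}$ be the set of *resolved* nodes. For example, $\sigma=\varepsilon^a$ with noninteger $a>0$ gives $R=\{k:d(k,S)<a\}$.

**Theorem 1.** Assume Conditions 1 and 2, and Condition 3 for $S=X^c$. Along any sequence separated for $S$,
$$
G_{X\to X^c}\longrightarrow\sum_{j\in X\cap R}h_j .
$$

Granger causality is therefore a staircase in the noise exponent $a$. It gains the entropy of one more layer of the graph each time $a$ passes an integer. The heights of the steps do not depend on the form of the couplings or the sensors.

#### 3.1.1 Under the Null Hypothesis

The null hypothesis is the absence of a direct edge. Indirect paths, reverse edges and common drivers are all permitted.

**Theorem 2.** Under the assumptions of Theorem 1, let $Y\subset X^c$. If no edge leads from $X$ to $Y$, then $G_{X\to Y}\to0$. If $\varepsilon/\sigma\to0$, then $G_{X\to Y}\to0$ whatever the edges are.

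#### 3.1.2 Under the Alternative Hypothesis

**Theorem 3.** Assume Conditions 1 and 2, and let $\sigma/\varepsilon\to0$. For every edge $j\to i$,
$$
G_{j\to i}\longrightarrow w_{ji}:=\tfrac12\,\mathbb E\log\det\Sigma^{ii}-h_i ,
$$
where $\Sigma^{ii}$ is the block of node $i$ in the matrix $\Sigma$ of the geodesic system of $\{j\}^c$. If $j$ is chaotic, then
$$
0<w_{ji}\le h_j\le\sum_{k:\,j\to k}w_{jk}.
$$
Moreover, $\liminf G_{X\to Y}\ge w_{ji}$ whenever $j\in X$ and $i\in Y$.

Theorems 2 and 3 together identify the graph.

**Corollary 1.** Assume Conditions 1 and 2, and suppose every node with a child is chaotic. There are $c,c'>0$ such that, whenever $\varepsilon<c'$ and $0<\sigma<c'\varepsilon$,
$$
G_{j\to i}>c\quad\Longleftrightarrow\quad j\to i\text{ is an edge}.
$$

The next result includes the critical regime $\sigma\asymp\varepsilon$ and shows that this threshold is exact for the influence of one node on the rest.

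**Theorem 4.** Assume Conditions 1 and 2, and let $j$ be a chaotic node with a child. Along any sequence $(\varepsilon,\sigma)\to(0,0)$,
$$
\liminf G_{j\to\{j\}^c}>0\quad\Longleftrightarrow\quad\liminf\varepsilon/\sigma>0 .
$$

When the nodes are fully observed, edge recovery extends to Definition 2 and is insensitive to the lag.

**Theorem 5.** Consider coupled maps with $\phi_k(u^k)=u^k$ for all $k$, under Conditions 1 and 2. Apply Definition 2 with covariate $j$, response $i$, and all other nodes as additional variables. Let $\gamma\to\infty$ at any rate, or take $\gamma=\infty$.

(a) If $j\to i$ is not an edge, then $\tilde\vartheta/\vartheta\to1$, with no restriction on $\varepsilon/\sigma$.

(b) If $j\to i$ is an edge, $j$ is chaotic and $\sigma/\varepsilon\to0$, then $\liminf\tilde\vartheta/\vartheta>1$.

## 4 Analytic Examples

**Expanding circle maps.** Let $u^i_{t+1}=F_i(u^i_t)+\varepsilon g_i(u_t)\bmod1$, with smooth $g_i$ and smooth $F_i$ satisfying $|F_i'|>1$. Use the SRB measure, and observe each node as a point on the unit circle. For $j\ne i$, declare $j\to i$ an edge when $\partial g_i/\partial u^j\not\equiv0$.

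Condition 1 holds by Proposition 1. A nonzero history of an edge system with zero output would require $\partial g_i/\partial u^j(u_t)=0$ at all sufficiently early times. This has probability zero, since $\mu_0$ is ergodic with full support. Corollary 1 and Theorems 3 to 5 therefore hold for *every* network of this form.

**A closed form.** Let $u_{t+1}=u_t^m$ on the complex unit circle, with integer $m\ge2$. Let this node drive children $v^i_{t+1}=\varepsilon b_iu_t$, with real $b_i\neq0$, and observe all nodes fully. At $\sigma=0$ each child is a function of its own previous value, so there is no Granger causality into any child. For $\sigma\ll\varepsilon\ll1$, the history space is one-dimensional and expands by $m$ at each step. Equation 2 then gives
$$
G_{u\to v^i}\longrightarrow\tfrac12\log\Big(1+(m^2-1)\frac{b_i^2}{\sum_kb_k^2}\Big).
$$
With one child the limit is $\log m$.

**Weak coupling is needed.** Take one child with a fixed coupling, $v_{t+1}=\beta u_t$ for some $\beta>0$, and let only $\sigma\to0$. Lemma 2, applied with the state divided by $\sigma$, gives
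$$
G_{u\to v}\to\tfrac12\log\frac{m^2+\beta^2}{1+\beta^2},\qquad
G_{v\to u}\to\tfrac12\log\frac{m^2(m^2+\beta^2)}{m^4+\beta^2}.
$$
For $\beta>m$, the nonexistent edge receives the larger value.

**The entropy condition is needed.** Two uncoupled copies of $u_t$ started at the same uniformly distributed point violate Condition 1. Applying Lemma 2 to one circle with two sensors gives the positive limit $\frac12\log\{2m^2/(m^2+1)\}$ in both directions.

## 5 Discussion

The mechanism is a difference of scale. When series $j$ is withheld, its children still reveal its state, as the reconstruction objection predicts, but only to precision $\sigma/\varepsilon$. That error returns to each child multiplied by $\varepsilon$, so it is comparable to the noise. It reaches every other node at a smaller order. Noise is essential to this mechanism, and an analyst with exact data can add it deliberately.

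The limiting value reflects how chaotic the source is and should not be read as a coupling strength. Values on non-edges are small but need not be zero, so a significance test on a long record can still reject them. Corollary 1 supports thresholding the effect size instead.

Several questions remain open. No convergence rates or sample size bounds are proved. Positivity on each separate edge of a node with several children is not established when $\sigma\asymp\varepsilon$. Condition 1 is verified only for uniformly hyperbolic nodes. Strongly coupled systems, including the standard Lorenz-96 benchmark, are not covered, and Section 4 shows that the conclusion can fail at strong coupling.

---

# Supplementary Material

## Theory Supplement

### Notation and Cited Results

For Gaussian observations of a bounded stationary signal $u$, let $H(\cdot\mid\cdot)$ denote conditional differential entropy *minus the entropy of the noise in the predicted block*. It is invariant under rescaling, obeys the chain rule, and decreases under further conditioning. The information rate is
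$$
\mathcal I(y)=H(y_0\mid y_{<0})=\lim_n n^{-1}I(u;\,y_1,\dots,y_n),
$$
and it increases when observations are added. In this notation,
$$
G_{X\to Y}=H(y^Y_0\mid y^{X^c}_{<0})-H(y_0^Y\mid y_{<0}).
$$

The theorems use four published results.

- **(F1)** For a bounded stationary sequence $(A_t)$, put $T_n=A_{n-1}\cdots A_0$. Almost surely $(T_n'T_n)^{1/2n}$ converges to a matrix with eigenvalues $e^{\lambda_k}$, and $n^{-1}\log|T_nv_k|\to\lambda_k$ for corresponding eigenvectors $v_k$ (Ruelle, 1979).
- **(F2)** For a $C^1$ map of a compact manifold, the entropy of an invariant measure is at most the expected sum of its positive exponents (Ruelle, 1978).
- **(F3)** For a $C^\infty$ map of a compact manifold and $\eta>0$, there is $r>0$ with the following property. For every invariant $\mu$ and every finite Borel partition $Q$ of its support with diameter below $r$, the entropy rate of the partition satisfies $h(\mu,Q)\ge h_{\rm KS}(\mu)-\eta$ (Bowen, 1972; Buzzi, 1997).
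- **(F4)** Mutual information across a Gaussian channel is concave and nondecreasing in $\sigma^{-2}$ (Guo et al., 2005).

Results F2 and F3 apply to compact invariant subsets of Euclidean space after the map is cut off and extended to a large torus.

### Proofs

We first regularize a tangent system by adding a weak observation of its whole state. Let $L$ bound the norms of $A_t$ and $C_t$. For $\kappa>0$ and $-n\le t\le0$, put
$$
\bar C_t=\begin{pmatrix}C_t\\ \kappa I\end{pmatrix},\qquad
\Phi_t=A_{t-1}\cdots A_{-n},\qquad
O_t=\bar C_t\Phi_t,\qquad
J=\sum_{t=-n}^{-1}O_t'O_t\succeq\kappa^2I,
$$
where $\Phi_{-n}=I$. Define
$$
P_{\kappa,n}=\Phi_0J^{-1}\Phi_0',\qquad \Sigma_{\kappa,n}=I+\bar C_0P_{\kappa,n}\bar C_0' .
$$
For disjoint coordinate blocks $a$ and $b$, let $\ell_{\kappa,n}(a\mid b)$ be half the expected log determinant of the conditional covariance of $a$ given $b$ under $\mathcal N(0,\Sigma_{\kappa,n})$. It is monotone in $P_{\kappa,n}$. The blocks belonging to $C_0$ and $\kappa I$ are called $y$ and $z$.

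**Lemma 1.**

(i) As $n\to\infty$, $P_{\kappa,n}$ decreases to a limit $P_\kappa$, and $P_{\kappa,n}\preceq L^2\kappa^{-2}I$. The limits $\ell_\kappa=\lim_n\ell_{\kappa,n}$ satisfy $\ell_\kappa(y,z)=\Lambda$.

(ii) If the system is observable, then $P_\kappa\uparrow P$ as $\kappa\downarrow0$, and $\frac12\mathbb E\log\det\Sigma=\Lambda$.

(iii) If $A_t$ is block triangular, $\Lambda$ is the sum of the values for its diagonal blocks.

*Proof.* (i) The number $b'P_{\kappa,n}b$ is the maximum of $(b'\delta_0)^2$ over solutions of $\delta_{t+1}=A_t\delta_t$ on $[-n,0]$ with $\sum_{t=-n}^{-1}|\bar C_t\delta_t|^2\le1$. This gives monotonicity. It also gives the bound, since $|\delta_0|\le L|\delta_{-1}|\le L/\kappa$. A diagonal subsequence of maximizers shows that $b'P_\kappa b$ is the maximum over histories with $\|\delta\|^2+\kappa^2\sum_{t<0}|\delta_t|^2\le1$.

Let $a_n=\frac12\mathbb E\log\det J$. Since $\det\Sigma_{\kappa,n}=\det(J+O_0'O_0)/\det J$, stationarity gives $\ell_{\kappa,n}(y,z)=a_{n+1}-a_n$. Hence $\ell_\kappa(y,z)=\lim a_n/n$.

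Shift the window to start at time $0$. For $n\ge2$,
$$
\kappa^2(I+T_{n-1}'T_{n-1})\preceq J\preceq(L^2+\kappa^2)\sum_{t=0}^{n-1}T_t'T_t .
$$
Apply F1 to the left side, and Hadamard's inequality in an orthonormal eigenbasis from F1 to the right side. The two bounds give $(2n)^{-1}\log\det J\to\sum_k\lambda_k^+$ almost surely. Bounded convergence yields $a_n/n\to\Lambda$.

(ii) The variational formula gives $P_\kappa\uparrow P$, and $P$ is finite because $V$ is finite-dimensional. Thus $\kappa^2P_\kappa\to0$ boundedly, and
$$
0\le\ell_\kappa(z\mid y)\le\tfrac12\mathbb E\log\det(I+\kappa^2P_\kappa)\to0 .
$$
Now apply monotone convergence to $\ell_\kappa(y)=\Lambda-\ell_\kappa(z\mid y)$.

(iii) Let $\wedge T$ be the action of $T$ on the full exterior algebra. By subadditivity, $\Lambda$ is both the limit and the infimum of $n^{-1}\mathbb E\log\|\wedge T_n\|$. A constant change of basis preserves $\Lambda$ and makes the off-diagonal blocks arbitrarily small, so $\Lambda$ is at most the stated sum. Conversely, every product of minors of the diagonal blocks of $T_n$ is a minor of $T_n$. ∎

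The next lemma transfers these formulas to a sequence of nonlinear systems. An explicit forecast bounds each conditional entropy from above, and a lower bound on their sum forces all the bounds to be sharp.

**Lemma 2.** Consider a sequence of continuous maps $f$ of compact metric spaces, each with a stationary orbit $(u_t)$. Each has continuous vector functions $\xi,\psi$ of fixed dimensions and continuous matrix functions $A,C$ of norm at most a fixed $L$. Put
$$
y_t=\psi(u_t)+e_t,\qquad z_t=\kappa\xi(u_t)+\zeta_t,
$$
with independent standard Gaussian noises. Assume the following.

(a) There are numbers $\rho\to0$ such that, for all $u,v$ and $\Delta=\xi(u)-\xi(v)$, each of
$$
|\xi(fu)-\xi(fv)-A(v)\Delta|,\quad|\psi(u)-\psi(v)-C(v)\Delta|,\quad|A(u)-A(v)|,\quad|C(u)-C(v)|
$$
is at most $\rho(1+|\Delta|)^2$.

(b) The process $(A(u_t),C(u_t))$ converges in finite-dimensional distributions to an observable tangent system, with associated $\Sigma$ and $\Lambda$.

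(c) For every fixed $\kappa>0$, $\liminf\mathcal I(z)\ge\Lambda$.

Then, for every block $a$ of coordinates of $y$,
$$
H(y_0^a\mid y_{<0})\to\tfrac12\mathbb E\log\det\Sigma^{aa},\qquad
\liminf\mathbb E\big|y_0^a-\mathbb E(y^a_0\mid y_{<0})\big|^2\ge\mathbb E\operatorname{tr}\Sigma^{aa}.
$$

*Proof.* Write $w_t=(y_t,z_t)$, $\bar e_t=(e_t,\zeta_t)$ and $\bar\psi=(\psi,\kappa\xi)$.

*Step 1: a forecast.* Fix $\kappa$ and $n$. Choose $\hat u_{-n}$ measurably to minimize $|\kappa\xi(\cdot)-z_{-n}|$. Let $\hat u_t$ be its forward orbit, and put $\Delta_t=\xi(u_t)-\xi(\hat u_t)$. Then $|\Delta_{-n}|\le2|\zeta_{-n}|/\kappa$. By (a) and induction, each $|\Delta_t|$ with $t\le0$ is bounded by a fixed polynomial in $|\zeta_{-n}|$.

Let hats mark matrices evaluated along $\hat u_t$, and let $o(1)$ denote random terms whose moments all tend to zero. Assumption (a) gives
$$
r_t:=w_t-\bar\psi(\hat u_t)=\hat O_t\Delta_{-n}+\bar e_t+o(1),\qquad -n\le t\le0 .
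$$
Define the least squares forecast
$$
m=\bar\psi(\hat u_0)+\hat O_0\hat J^{-1}\sum_{t=-n}^{-1}\hat O_t'r_t ,
$$
which is a function of $w_{<0}$. The term $\Delta_{-n}$ cancels exactly in $w_0-m$. All matrices involved are continuous functions of finitely many bounded matrices, so (a) allows the hats to be removed:
$$
w_0-m=\bar e_0-O_0J^{-1}\sum_{t=-n}^{-1}O_t'\bar e_t+o(1). \tag{4}
$$
Given the orbit, the main term is centered Gaussian with covariance $\Sigma_{\kappa,n}$.

Conditional entropy is at most the expected log loss of any forecast density. Apply this to the conditional densities of $\mathcal N(m,\hat\Sigma_{\kappa,n})$, use Equation 4 and (b), and then let $n\to\infty$. For disjoint blocks $a,b$ of $w$, this gives
$$
\limsup H(w_0^a\mid w_0^b,w_{<0})\le\ell_\kappa(a\mid b). \tag{5}
$$

*Step 2: the bounds are attained.* Let $a$ and $b$ partition the coordinates of $y$. Then
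$$
\mathcal I(w)=H(y_0^a\mid w_{<0})+H(y_0^b\mid y_0^a,w_{<0})+H(z_0\mid y_0,w_{<0}).
$$
The three bounds from Equation 5 add up to $\Lambda$ by Lemma 1. Also $\liminf\mathcal I(w)\ge\liminf\mathcal I(z)\ge\Lambda$. Each term therefore converges to its bound, and $\mathcal I(w)\to\Lambda$.

*Step 3: removing $z$.* Dropping $z_{<0}$ from the conditioning can only increase the first two terms. Letting $\kappa\downarrow0$ and using Lemma 1(ii),
$$
\liminf H(y^a_0\mid y_{<0})\ge\tfrac12\mathbb E\log\det\Sigma^{aa},
$$
$$
\liminf H(y_0^b\mid y_0^a,y_{<0})\ge\Lambda-\tfrac12\mathbb E\log\det\Sigma^{aa}.
$$
These two entropies sum to $\mathcal I(y)\le\mathcal I(w)\to\Lambda$. This proves the first claim.

*Step 4: variances.* Consider the Kullback–Leibler divergence of the conditional law of $w_0$ given $w_{<0}$ from $\mathcal N(m,\hat\Sigma_{\kappa,n})$. By Steps 1 and 2, its expectation tends to $\eta_n=\ell_{\kappa,n}(y,z)-\Lambda$, and $\eta_n\downarrow0$.

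A law with mean $m_*$ has divergence at least $\frac12(m_*-m)'\hat\Sigma_{\kappa,n}^{-1}(m_*-m)$ from this Gaussian. By Lemma 1(i), $\hat\Sigma_{\kappa,n}\preceq c_\kappa I$ uniformly in $n$. Hence
$$
\limsup\mathbb E|\mathbb E(w_0\mid w_{<0})-m|^2\le2c_\kappa\eta_n .
$$
By the Pythagorean identity and Equation 4, the optimal mean squared error for $y_0^a$ given $w_{<0}$ has lower limit at least $\mathbb E\operatorname{tr}\Sigma^{aa}_{\kappa,n}-2c_\kappa\eta_n$. The error given only $y_{<0}$ is no smaller. Let $n\to\infty$ and then $\kappa\downarrow0$. ∎

Assumption (c) must be checked while $\mu_\varepsilon$ varies, and for a set of nodes that need not evolve autonomously.

**Lemma 3.** Assume Condition 1. Let $R$ be a set of nodes, let $s_k\to\infty$ for $k\in R$, and put $z_t=(\kappa s_ku^k_t+\zeta_t^k)_{k\in R}$. Then $\liminf\mathcal I(z)\ge\sum_{k\in R}h_k$. Moreover, each $h_k$ is the entropy of $F_k$ under its marginal of $\mu_0$.

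*Proof.* Fix $\eta>0$, and apply F3 to the single map $(\varepsilon,u)\mapsto(\varepsilon,f_\varepsilon(u))$. We obtain finite partitions $Q_k$ of the $M_k$, with $\mu_0$-null boundaries, whose product $Q$ satisfies $h(\mu_\varepsilon,Q)\ge h_{\rm KS}(\mu_\varepsilon)-\eta$ for all small $\varepsilon$.

Finite orbit segments converge in law, and an entropy rate is an infimum of normalized block entropies. Together with F2, this gives
$$
\limsup h(\mu_\varepsilon,Q_k)\le h(\mu_0,Q_k)\le h_{\rm KS}(F_k)\le h_k .
$$
Let $Q_R$ be the product of the $Q_k$ over $R$. Subadditivity and Condition 1 give
$$
\liminf h(\mu_\varepsilon,Q_R)\ge\liminf h(\mu_\varepsilon,Q)-\sum_{k\notin R}h_k\ge\sum_{k\in R}h_k-\eta .
$$
Taking $R=\{k\}$ and letting $\eta\downarrow0$ proves the last assertion.

Since $s_k\to\infty$ and the boundaries are $\mu_0$-null, $z_0$ identifies the cell $Q_R(u_0)$ with probability tending to one. By Fano's inequality, the conditional Shannon entropy of that cell given $z_0$ tends to zero. Summing over time gives $\mathcal I(z)\ge h(\mu_\varepsilon,Q_R)-o(1)$. ∎

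The geodesic system appears when each node is measured at its own magnification.

**Lemma 4.** Assume Condition 1 and Condition 3 for $S$, along a sequence separated for $S$. Let $\Sigma$ belong to the geodesic system restricted to $R$. Then $\frac12\mathbb E\log\det\Sigma=\sum_{k\in R}h_k$, and for $Y\subset S$,
$$
H(y_0^Y\mid y^S_{<0})\to\tfrac12\mathbb E\log\det\Sigma^{YY},
$$
$$
\liminf\sigma^{-2}\,\mathbb E\big|y^Y_0-\mathbb E(y^Y_0\mid y^S_{<0})\big|^2\ge\mathbb E\operatorname{tr}\Sigma^{YY}.
$$

*Proof.* We apply Lemma 2 on the support of $\mu_\varepsilon$, with
$$
\xi(u)=(s_ku^k)_{k\in R},\qquad\psi(u)=(\phi_i(u^i)/\sigma)_{i\in S},\qquad A^{ik}=\frac{s_i}{s_k}\,\partial_kf^i_\varepsilon\quad(i,k\in R).
$$
The matrix $C$ applies $D\phi_i$ to the coordinates $i\in S$.

The triangle inequality for $d$ gives $s_i\varepsilon^{d(k,i)}\le s_k$. Differentiating Equation 1 in either order then shows, for $i\in R$ and on compact sets,
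$$
s_i|\partial_kf^i_\varepsilon|\le cs_k,\qquad s_i|\partial_l\partial_kf^i_\varepsilon|\le c\min(s_k,s_l). \tag{6}
$$
In particular $A$ is bounded. Put $\rho_0=\max_{k\in R}s_k^{-1}+\max_{k\notin R}s_k$, with an empty maximum read as zero, so that $\rho_0\to0$.

Because $M_k$ is compact and $U_k$ is open and connected, any $u^k,v^k\in M_k$ can be joined in unit time, within a fixed compact subset of $U_k$, at speed at most $c|u^k-v^k|$. Follow the product of these paths. By Equation 6, a resolved coordinate $l$ changes $A^{ik}$ by at most $c|\Delta|/s_l$, and an unresolved one changes it by at most $cs_l/s_k$. Thus $A$ varies by at most $c\rho_0(1+|\Delta|)$ along the path.

Now integrate the derivative of $s_if^i_\varepsilon$ along the path. The resolved coordinates contribute $(A(v)\Delta)^i+O(\rho_0(1+|\Delta|)^2)$. The unresolved coordinates contribute $O(\rho_0)$, by the first bound in Equation 6. The corresponding errors for $\psi$ and $C$ are $O(\sigma|\Delta|^2)$ and $O(\sigma|\Delta|)$. This verifies (a).

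Next,
$$
A^{ik}=\varepsilon^{d(k,i)+d(i,S)-d(k,S)}B_\varepsilon^{ik}
$$
converges uniformly to the coefficient in Equation 3. In that equation a node is forced only by nodes strictly farther from $S$. A history on $R$ therefore extends by zero to a history of the whole geodesic system, so the restricted system is observable. Since $\mu_\varepsilon\to\mu_0$, this verifies (b).

The limit is block triangular, so $\Lambda=\sum_{k\in R}h_k$ by Lemma 1(iii). Lemma 3 now gives (c), and Lemmas 1(ii) and 2 give the conclusions. ∎

Suppose a group of nodes neither forces nor is forced by the others in a tangent system. Then $V$ splits orthogonally and $\Sigma$ is block diagonal. When $S$ contains all nodes, every sequence is separated and Equation 3 is the product of the node systems. Lemmas 1 and 4 therefore give, for every ratio $\varepsilon/\sigma$,
$$
H(y_0^Y\mid y_{<0})\to\sum_{i\in Y}h_i . \tag{7}
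$$

*Proof of Theorem 1.* Lemma 4 gives $H(y_0^S\mid y^S_{<0})\to\sum_{k\in R}h_k$. Subtract Equation 7 with $Y=S$. ∎

*Proof of Theorem 2.* Nodes of $S$ force no other node in Equation 3. Suppose a node $i\in Y$ is forced by $k$. Then a shortest path from $k$ to $i$ is also a shortest path from $k$ to $S$, so its last edge leads from $X$ to $i$.

If there is no such edge, every node of $Y$ is decoupled. The same is true when $\varepsilon/\sigma\to0$, because then $R=S$. In both cases Lemma 4 gives $H(y^Y_0\mid y^S_{<0})\to\sum_{i\in Y}h_i$. Subtract Equation 7. ∎

The main difficulty in Theorem 3 is that other children of $j$ might supply all the information needed to predict $i$. The proof rules this out by weakening their couplings continuously.

*Proof of Theorem 3.* Take $S=\{j\}^c$, so that all nodes are resolved. Lemma 4 and Equation 7 give the limit $w_{ji}$. The chain rule gives $G_{j\to i}\le G_{X\to Y}$ whenever $j\in X$ and $i\in Y$. In particular $w_{ji}\le h_j$ by Theorem 1.

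The inequality $\det\Sigma\le\prod_{k\in S}\det\Sigma^{kk}$ gives $h_j\le\sum_{k:j\to k}w_{jk}$, since nodes that are not children of $j$ are decoupled.

It remains to prove positivity. For $\tau\in[0,1]$, multiply $B_0^{kj}$ by $\tau$ for every child $k\ne i$. Each resulting system is observable by Condition 2, and each has $\Lambda=\sum_kh_k$. Write $V(\tau)$ for its history space, and put
$$
g(\tau)=\tfrac12\mathbb E\log\det\Sigma^{ii}(\tau).
$$
Then $g(1)=h_i+w_{ji}$. At $\tau=0$ the edge system of $j\to i$ splits off, so $g(0)=h_i+h_j$ by Lemma 1.

*First, $g$ is lower semicontinuous.* Let $b$ consist of all regularized outputs other than those of node $i$. By Lemma 1,
$$
\ell_\kappa(i)=\Lambda-\inf_n\ell_{\kappa,n}(b\mid i).
$$
Each $\ell_{\kappa,n}(b\mid i)$ is continuous in $\tau$. Hence $\ell_\kappa(i)$ is lower semicontinuous, and so is $g=\sup_\kappa\ell_\kappa(i)$.

*Second, $g(1)=h_i$ implies $g(\tau)=h_i$ for every $\tau>0$.* Let $V_i\subset V(\tau)$ be the histories supported on node $i$. For a vector $c$, the number $c'(\Sigma^{ii}(\tau)-I)c$ is the squared norm of the functional
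$$
\delta\mapsto c'D\phi_i(u_0^i)\,\delta^i_0
$$
on the Hilbert space $(V(\tau),\|\cdot\|)$. Its restriction to $V_i$ has squared norm $c'(\Sigma_i-I)c$. Thus $\Sigma^{ii}(\tau)\succeq\Sigma_i$, with equality exactly when all these functionals vanish on $V_i^\perp$.

Both the functionals and orthogonality to $V_i$ involve only the component $\delta^i$. For $\tau>0$, multiplying the components of the other children by $\tau$ maps $V(1)$ onto $V(\tau)$ and leaves $\delta^i$ unchanged. The event $\{\Sigma^{ii}(\tau)=\Sigma_i\}$ is therefore the same for all $\tau>0$. It has probability one exactly when $g(\tau)=h_i$, which proves the claim.

If $w_{ji}=0$, the two claims give $h_i+h_j=g(0)\le\liminf_{\tau\downarrow0}g(\tau)=h_i$. This is impossible when $h_j>0$. ∎

*Proof of Corollary 1.* Choose $c>0$ below every $w_{ji}$. If no $c'$ worked, some ordered pair would violate Theorem 2 or Theorem 3 along a sequence with $\varepsilon\to0$ and $\sigma/\varepsilon\to0$. ∎

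When $\sigma\asymp\varepsilon$, the hidden node cannot be linearized. The proof of Theorem 4 reaches this regime from its two sides by concavity.

*Proof of Theorem 4.* If $\varepsilon/\sigma\to0$ along a subsequence, Theorem 2 gives $G_{j\to\{j\}^c}\to0$ along it.

Conversely, suppose that $\varepsilon/\sigma$ is bounded away from zero and that $G_{j\to\{j\}^c}\to0$ along a subsequence. Put $S=\{j\}^c$ and $a=\sum_{k\in S}h_k$. Let $\mathcal I_\varepsilon(x)$ be the information rate of $y^S$ at noise variance $1/x$. It is concave and nondecreasing by F4.

With $x=\sigma^{-2}$, Equation 7 gives $\mathcal I_\varepsilon(x)\to a$. Put $x_-=\min(x/4,1/\varepsilon)$. At this noise level $R=S$, so Lemma 4 gives $\mathcal I_\varepsilon(x_-)\to a$. Hence $\eta=\mathcal I_\varepsilon(x)-\mathcal I_\varepsilon(x_-)\to0$.

Choose $K\to\infty$ with $K\eta\to0$. Concavity gives
$$
\mathcal I_\varepsilon(Kx)\le\mathcal I_\varepsilon(x)+\tfrac43K\eta\to a .
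$$
But the noise level $\sigma/\sqrt K$ is $o(\varepsilon)$, so Lemma 4 gives $\mathcal I_\varepsilon(Kx)\to a+h_j$. This is a contradiction. ∎

The proof of Theorem 5 pairs the lower bound in Lemma 4 with a finite-lag forecast that uses only a node and its parents.

*Proof of Theorem 5.* Put $v_i=\mathbb E\operatorname{tr}\Sigma_i$. For node $i$ and its parents, let $\bar u^k_t$ be a nearest point of $M_k$ to $y^k_t$. Then $|\bar u_t^k-u_t^k|\le2\sigma|e_t^k|$. Fix $n$, and define
$$
x_{-n}=y^i_{-n},\qquad x_{t+1}=f^i_\varepsilon(\bar u_t)+DF_i(\bar u^i_t)(x_t-\bar u^i_t).
$$
By Taylor expansion, $\Delta_t=(u^i_t-x_t)/\sigma$ satisfies
$$
\Delta_{t+1}=DF_i(\bar u_t^i)\Delta_t+O\big((\varepsilon+\sigma)(1+|e_t|)^2\big),\qquad (y^i_t-x_t)/\sigma=\Delta_t+e_t^i .
$$

The least squares forecast from Step 1 of Lemma 2 applies to these equations. Its mean squared error, divided by $\sigma^2$, tends to $\mathbb E\operatorname{tr}(I+P_{1,n})$, where $P_{1,n}$ is computed for the system $(DF_i,0)$ with $\kappa=1$. By Lemma 1(i), this value decreases to the finite number $v_i$ as $n\to\infty$.

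Since $\gamma\ge n$ eventually, any data set containing $i$ and its parents has optimal error at most $\sigma^2(v_i+o(1))$. Lemma 4 gives the matching lower bound, even with the infinite past of all nodes. Thus $\vartheta/\sigma^2\to v_i$.

An independent copy of $y^j$ carries no information, so $\tilde\vartheta$ is the optimal error without node $j$. If $j$ is not a parent of $i$, the same bounds give $\tilde\vartheta/\sigma^2\to v_i$. This proves (a).

In case (b), Lemma 4 gives $\liminf\tilde\vartheta/\sigma^2\ge\mathbb E\operatorname{tr}\Sigma^{ii}$. The proof of Theorem 3 shows that $\Sigma^{ii}\succeq\Sigma_i$ and that the two differ with positive probability. Hence $\mathbb E\operatorname{tr}\Sigma^{ii}>v_i$. ∎

Proposition 1 combines standard hyperbolic theory with an interpolation argument in the manner of Sauer et al. (1991).

*Proof of Proposition 1.* (a) For maps, the uncoupled product is again expanding or a mixing hyperbolic attractor, and this persists for small $\varepsilon$. Its unique SRB measure depends continuously on $\varepsilon$ (Ruelle, 1997; Baladi, 2000) and satisfies
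$$
h_{\rm KS}(\mu_\varepsilon)=\int\log\big|\det Df_\varepsilon|_{E^u_\varepsilon}\big|\,d\mu_\varepsilon .
$$
The unstable bundle $E^u_\varepsilon$ is continuous in the point and in $\varepsilon$, so the integral tends to $\sum_ih_i$.

For sampled flows, the unstable bundle of the uncoupled product dominates a complementary bundle that has no positive exponents. The dominated splitting persists continuously. The entropy of a Gibbs $u$-state is at least the displayed integral (Pesin and Sinai, 1982; Ledrappier and Young, 1985), and the integral again tends to $\sum_ih_i$.

(b) Conditions 2 and 3 involve only $\mu_0$ and the functions $F_i$, $g_i(\cdot,0)$ and $\phi_i$. Fix $S$ and an orbit along which no node repeats a state, which is almost every orbit. Divide the geodesic system into layers $N_l=\{k:d(k,S)=l\}$. For coupled maps, $N_l$ is forced only by $N_{l+1}$.

We prove the following by downward induction on $l$, for almost all coefficients: every nonzero history on the layers $l,l+1,\dots$ is nonzero on $N_l$ at infinitely many times. For the last layer this holds because a history that vanishes at one time vanishes at all later times.

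Suppose the claim holds for $l+1$. Let $W$ be the history space on the layers $l+1,l+2,\dots$, of dimension $r\le\sum_iD_i$. It does not depend on the couplings into $N_l$. Fix $s<0$. By the induction hypothesis, we can choose distinct times $t_1,\dots,t_r<s$, nodes $k_a\in N_{l+1}$ and vectors $c_a$ such that the functionals $\delta\mapsto c_a'\delta^{k_a}_{t_a}$ form a basis of $W^*$.

A polynomial of degree at most $2r-1$ can have arbitrary gradients $b_a$ at $r$ distinct points $x_a$, as shown by
$$
\sum_a b_a'(x-x_a)\prod_{a'\ne a}\frac{|x-x_{a'}|^2}{|x_a-x_{a'}|^2}.
$$
Each $k_a$ has a child in $N_l$. Some polynomial perturbation therefore adds exactly $c_a'\delta^{k_a}_{t_a}$ to one coordinate of that child's forcing at time $t_a$, simultaneously for all $a$. The determinant of these $r$ forcing coordinates on $W$ is thus a nonzero polynomial in the coefficients, and it vanishes only on a null set.

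Intersecting over $s$, every nonzero element of $W$ produces nonzero forcing on $N_l$ at infinitely many times. A history that vanishes on $N_l$ at all sufficiently early times must then have zero component in $W$, and so it vanishes identically. This completes the induction.

The same determinant argument, applied to the sensors on $N_0=S$, gives observability. Fubini's theorem exchanges "almost every orbit" with "almost all coefficients", and there are finitely many sets $S$. Finally, histories of the node system of $i$, and of the edge systems into $i$, extend by zero to histories of the geodesic system of $\{i\}$. Condition 2 follows. ∎
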